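\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eqdef}{\triangleq}
\newcommand{\POO}{\texttt{POO}}
\newcommand{\HOO}{\texttt{HOO}}
\newcommand{\HCT}{\texttt{HCT}}

\title{A short analysis of parallel optimistic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
We give a short, self-contained proof of the theorem of Grill, Valko, and Munos on
\POO{}, an algorithm that maximizes a noisy function of \emph{unknown smoothness}. The
theorem bounds the error after $n$ evaluations by a multiple of
$((\ln^2 n)/n)^{1/(d+2)}$, where $d$ is the near-optimality dimension. Earlier proofs
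need a separate regret theorem for the subroutine of \POO{}, followed by a study of how
$d$ changes with the subroutine's parameters. We replace both by \emph{one summation over
a tree}, and the only outside result we use is Hoeffding's lemma. The algorithm, the rate,
and the dependence on the tuning parameters are those of the original theorem. The
argument also shows that the subroutine \HOO{} needs \emph{only local smoothness}, a point
left open by Shang, Kaufmann, and Valko.

\section{Problem definition}\label{sec:intro}

A learner wants to maximize a function $f:\cX\to\mathbb{R}$ that attains its maximum
$f^\star$ at some point $x^\star$. In round $t$ it chooses $x_t\in\cX$ and observes
$r_t=f(x_t)+\varepsilon_t$. Given $x_t$ and the past, the noise $\varepsilon_t$ is centered
and lies in an interval of length one.\footnote{Rewards in $[0,1]$ are an example. This is
the normalization of bounded noise used in \cite{bubeck} and in \cite[Appendix~B.4]{grill}.}
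After $n$ evaluations the learner recommends a point $x(n)$ and incurs the \emph{simple
regret}
\[
R_n\eqdef f^\star-f(x(n)).
\]
The learner is given a \emph{hierarchical partitioning} of $\cX$. This is a tree of
\emph{cells} with root $\cX$ at depth $0$, in which each cell is the disjoint union of its
at most $K$ children, where $K\ge2$.

\citet{grill} designed \POO{} for the case where the smoothness of $f$ along this tree is
unknown. It runs several copies of \HOO{}~\cite{bubeck}, each with its own guess of the
smoothness, and keeps the copy with the best average reward. Their analysis starts from a
regret bound for \HOO{}, which \citet{bubeck} proved under stronger hypotheses.
\citet{shang} pointed out that this bound was not known under the hypothesis of
\cite{grill}. They proved it for a different subroutine, \HCT{}~\cite{azar}, and so
obtained the theorem for \POO{} run with \HCT{}. \citet{bartlett} reached the same rate up
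to logarithmic factors with a succinct proof, but for another algorithm,
\texttt{StroquOOL}.

In this paper, we prove the theorem for \POO{} run with \HOO{}, from first principles. Two
observations make the proof short. First, the statement that a cell has a high upper
confidence bound \emph{is already a bound on the regret observed in that cell}, so there
is no need to count visits. Second, overestimating the roughness of $f$ \emph{only delays
the algorithm by a few levels of the tree}, and a delay of $s$ levels costs a factor
$K^s$. There is thus no need to compare near-optimality dimensions.

\section{Background and assumptions}

\subsection{Hierarchical optimistic optimization}

In each round, \HOO{} follows a path from the root to the first cell that it has never
visited, and evaluates $f$ at a point of that cell. The point may be arbitrary, as in
\cite{bubeck}, or a fixed representative of the cell, as in \cite{grill}. We say that the
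round \emph{visits} all the cells on its path and \emph{ends} at the last one. At most one
round ends at any given cell.

For a cell $A$ of depth $h$, let $T_A(t)$ be the number of visits to $A$ in the first $t$
rounds and $\widehat\mu_A(t)$ their average reward. Set
\[
U_A(t)\eqdef\widehat\mu_A(t)+\sqrt{\frac{2\ln t}{T_A(t)}}+b_h,
\]
with $U_A(t)=+\infty$ if $T_A(t)=0$. When \HOO{} has parameters $(\nu',\rho')$, the
\emph{bonus} is $b_h=\nu'(\rho')^h$. The path of round $t+1$ is one on which the smallest
value of $U_A(t)$ is as large as possible. Ties may be broken in any way.

\subsection{Assumptions and proofs in prior work}\label{ss:prior}

The analysis in \cite{bubeck} bounds the number of visits to each suboptimal cell and
multiplies it by the largest loss of one visit. To control that loss, it assumes that $f$
is \emph{weakly Lipschitz}, so that a cell with one good point has no very bad point.
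Smoothness around $x^\star$ alone gives no such control. \HCT{} avoids the problem by
estimating each cell from repeated evaluations of a single point. We avoid it by bounding
the total loss in a cell directly.

Several of our ingredients are borrowed. The validity of the upper confidence bounds along
the optimal branch (Lemma~\ref{lem:opt}) is standard \cite{coquelin,bubeck}, and the tree
of near-optimal cells and their children comes from \cite{bubeck}. Paying $K^s$ to go down
$s$ levels appears in \cite[Theorem~5]{coquelin} and in \cite[Appendix~B.1]{grill}, where
it serves to compare dimensions. Our fourth step starts from the same comparison of
empirical means as \cite[Appendix~B.4]{grill}. Inspecting an index at the last time it is
selected, and absorbing a fraction of the regret into the left-hand side, are both
familiar devices for bandits; see \cite{kleinberg} and \cite{zimmert} respectively.

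\subsection{The assumption used here}\label{ss:ass}

We work under the hypothesis of \cite{grill}.

\begin{assumption}\label{ass}
For some $\nu>0$ and $\rho\in(0,1)$, and for all $h\ge0$, we have $f\ge f^\star-\nu\rho^h$
on the cell of depth $h$ that contains $x^\star$.
\end{assumption}

Taking $h=0$ gives $0\le f^\star-f\le\nu$ on all of $\cX$. Call a cell $A$ of depth $h$
\emph{near-optimal} if $\sup_A f\ge f^\star-2\nu\rho^h$, and let $\mathcal{N}_h$ be the
number of such cells. We fix $d\ge0$ and $C$ such that
\begin{equation}\label{eq:dim}
\mathcal{N}_h\le C\rho^{-dh}\qquad\text{for all }h\ge0.
\end{equation}
The \emph{near-optimality dimension} $d(\nu,\rho)$ is the infimum of the $d$ for which
such a $C$ exists. \citet[Appendix~B.1]{grill} take \eqref{eq:dim} to hold at
$d=d(\nu,\rho)$, and their theorem must be read this way. When the infimum is not
attained, our result applies to every $d>d(\nu,\rho)$, and Appendix~\ref{app:inf} shows
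that no algorithm can guarantee the bound at $d(\nu,\rho)$ in general.

\section{The \POO{} algorithm}

\subsection{Description of \POO{}}

\POO{} has two parameters, $\nu_{\max}>0$ and $\rho_{\max}\in(0,1)$. Put
$D_{\max}\eqdef(\ln K)/\ln(1/\rho_{\max})$. When $N$ instances of \HOO{} are running, their
parameters are
\[
(\nu_{\max},\rho_j),\qquad \rho_j\eqdef\rho_{\max}^{N/j},\qquad j=1,\dots,N.
\]
Doubling $N$ refines this grid, so existing instances are kept. \POO{} starts with $N=1$
and repeats two operations, in which $n'$ is the number of evaluations made so far.
\begin{enumerate}
\item \emph{Doubling.} While $n'\ge2$ and $N\le\frac12D_{\max}\ln(n'/\ln n')$, double $N$
and run each new instance until it has played as many rounds as the old ones.
\item \emph{Sweep.} Play one round of every instance.
\end{enumerate}
The recommendation uses the data available at the end of the last complete sweep. \POO{}
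takes the instance with the largest average reward and returns the point of one of its
rounds, drawn uniformly. Appendix~\ref{app:var} covers the implementation variants found
in \cite{grill}.

\subsection{Upper bound on \POO{}'s simple regret}

\begin{theorem}[{\cite[Theorem~1]{grill}}]\label{thm}
Suppose that Assumption~\ref{ass} and \eqref{eq:dim} hold, with $\nu\le\nu_{\max}$ and
$\rho\le\rho_{\max}$. Let $0<\nu_\star\le\nu_{\max}$. Then for all $n\ge2$,
\[
\E[R_n]\le\alpha\,D_{\max}\left(\frac{\nu_{\max}}{\nu_\star}\right)^{D_{\max}}
\left(\frac{\ln^2n}{n}\right)^{1/(d+2)},
\]
where $\alpha$ depends only on $K,C,d,\nu,\rho,\nu_\star$. In particular, it does not
depend on $\nu_{\max}$ or $\rho_{\max}$.
\end{theorem}

In \cite{grill}, $\nu_\star$ comes from the pair $(\nu_\star,\rho_\star)$ of smallest
dimension. We do not use this property, so $\nu_\star=\nu$ is also allowed.
Appendix~\ref{app:sketch} outlines the proof and Appendix~\ref{app:proof} gives it in full.

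The core of the proof is Lemma~\ref{lem:main}. Its case $s=0$ says that \HOO{} with
parameters $(\nu,\rho)$ has expected cumulative regret
$\mathcal{O}(m^{(d+1)/(d+2)}(\ln m)^{1/(d+2)})$ after $m$ rounds, under
Assumption~\ref{ass} and \eqref{eq:dim} alone. This guarantee is asserted without proof in
\cite{grill} and described as unknown in \cite{shang}. We know of no earlier proof of it.

\section{Conclusion}

We derived the guarantee of \POO{} by summing the inequality $U_A\ge f^\star$ over the
leaves of one deterministic tree. Concentration is needed only along the optimal branch,
and only on one side. The proof uses no regret theorem for a subroutine, no bound on the
number of visits to a cell, and no near-optimality dimension other than the one in the
statement.

\appendix

\section{Proof sketch of Theorem~\ref{thm}}\label{app:sketch}

\paragraph{First step}
If the bonus is large enough, then in almost every round all the visited cells satisfy
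$U_A\ge f^\star$.

\paragraph{Second step}
Multiplied by $T_A$, this inequality bounds the regret observed in $A$. We sum it over a
partition of $\cX$. If the bonus lags $s$ levels behind $\nu\rho^h$, we take the partition
$s$ levels deeper.

\paragraph{Third step}
For one instance of \POO{}, the cost $K^s$ of the lag is at most of order
$(\nu_{\max}/\nu_\star)^{D_{\max}}$.

\paragraph{Fourth step}
A variance bound shows that the selected instance is nearly as good as that one.

\section{Full proof of Theorem~\ref{thm}}\label{app:proof}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ depending only on
$K,C,d,\nu,\rho,\nu_\star$. Hoeffding's lemma~\cite{hoeffding} states that a centered
variable $X$ with values in an interval of length one satisfies
$\E e^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$. The first two steps concern a
single instance of \HOO{}, and time counts the rounds of that instance.

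\subsection{First step}

Call round $t+1$ \emph{optimistic} if $U_A(t)\ge f^\star$ for every cell $A$ that it visits.

\begin{lemma}\label{lem:opt}
If $b_h\ge\nu\rho^h$ for all $h$, then the number $Z$ of non-optimistic rounds satisfies
$\E Z\le2$.
\end{lemma}

\begin{proof}
Round $1$ is optimistic. Fix $t\ge1$. Let $S_{h,k}$ be the sum of $\varepsilon_u$ over the
rounds $u\le t$ that are among the first $k$ visits to the cell of depth $h$ containing
$x^\star$. This sum has at most $k$ terms, and the inclusion of round $u$ is decided before
$\varepsilon_u$ is drawn. Applying Hoeffding's lemma conditionally in each round gives
$\E e^{-\lambda S_{h,k}}\le e^{\lambda^2k/8}$. By Markov's inequality with
$\lambda=4\sqrt{2(\ln t)/k}$,
\[
\PP\bigl(S_{h,k}<-\sqrt{2k\ln t}\bigr)\le t^{-4}.
\]
Suppose that round $t+1$ is not optimistic. The path toward $x^\star$ was available, so it
too contains a cell $A$ with $U_A(t)<f^\star$. This cell has been visited, so its depth $h$
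is less than $t$ and $k=T_A(t)$ lies in $\{1,\dots,t\}$. Since $f+b_h\ge f^\star$ on $A$,
we get $S_{h,k}<-\sqrt{2k\ln t}$. A union bound over the $t^2$ pairs $(h,k)$ yields
$\E Z\le\sum_{t\ge1}t^{-2}\le2$.
\end{proof}

\subsection{Second step}

\begin{lemma}\label{lem:main}
Let $m\ge2$ and $s\ge0$ be integers. Suppose that $b_h\ge\nu\rho^h$ for all $h\ge0$, and
that $b_{h+s}\le\nu\rho^h$ for all $h\ge0$ with $\rho^{-h}\le m$. Then
\[
G\eqdef\E\sum_{t=1}^m(f^\star-r_t)\lesssim K^s\,m\left(\frac{\ln m}{m}\right)^{1/(d+2)}.
\]
\end{lemma}

\begin{proof}
Let $\eta\eqdef((\ln m)/m)^{1/(d+2)}\in[1/m,1)$, and let $H$ be the largest integer with
$\rho^H\ge\eta$.

\emph{The tree.} Grow a tree $\cT$ from the root by splitting a cell whenever it is
near-optimal and has depth less than $H$. A leaf of $\cT$ either has depth $H$ or is not
near-optimal. In both cases,
\begin{equation}\label{eq:leaf}
\nu\rho^h\le\tfrac12\bigl(f^\star-f(x)\bigr)+\nu\rho^H
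\qquad\text{for all $x$ in a leaf of depth $h$.}
\end{equation}
Every cell of $\cT$ other than the root has a near-optimal parent. By \eqref{eq:dim}, $\cT$
therefore has at most $KC\rho^{-dh}$ cells of depth $h$, and
\[
W\eqdef\sum_{A\in\cT}\rho^{-\mathrm{depth}(A)}
\le KC\sum_{h=0}^H\rho^{-(d+1)h}\lesssim\eta^{-(d+1)}=\frac{m\eta}{\ln m}.
\]
Form $\cT^+$ by adding $s$ full generations below each leaf of $\cT$. Each leaf of $\cT$
yields at most $K^s$ leaves of $\cT^+$, and $|\cT^+|\le2K^s|\cT|\le2K^sW$.

\emph{One leaf.} Let $B$ be a leaf of $\cT^+$, of depth $h+s$. It lies in a leaf of $\cT$
of depth $h\le H$, and $b_{h+s}\le\nu\rho^h$ because $\rho^{-h}\le1/\eta\le m$. Consider
the last optimistic visit to $B$ in the first $m$ rounds. Let $I_B$ be the set of all
visits to $B$ strictly before it, with $I_B=\emptyset$ if there is no optimistic visit.
Multiplying the inequality $U_B\ge f^\star$ at that visit by $|I_B|$ gives the first line
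below, which is trivial when $I_B$ is empty:
\begin{align*}
\sum_{t\in I_B}(f^\star-r_t)
&\le\nu\rho^h|I_B|+\sqrt{2|I_B|\ln m}\\
&\le\tfrac32\nu\rho^h|I_B|+\frac{\ln m}{\nu\rho^h}\\
&\le\sum_{t\in I_B}\Bigl(\tfrac34\bigl(f^\star-f(x_t)\bigr)+\tfrac32\nu\rho^H\Bigr)
+\frac{\ln m}{\nu\rho^h}.
\end{align*}
The second line is the arithmetic-geometric mean inequality, and the third is
\eqref{eq:leaf}.

\emph{All leaves.} Each round either visits exactly one leaf of $\cT^+$ or ends at an
inner cell of $\cT^+$. In particular, the sets $I_B$ are disjoint. An optimistic round
$t\le m$ outside all of them is either the last optimistic visit to a leaf or the only
round that ends at some inner cell. So at most $|\cT^+|+Z$ rounds are left out, and each
has $f^\star-r_t\le\nu+1$. Summing over $B$,
\[
\sum_{t=1}^m(f^\star-r_t)\le\frac34\sum_{t=1}^m\bigl(f^\star-f(x_t)\bigr)
+\frac32\nu\rho^Hm+\frac{K^sW\ln m}{\nu}+(\nu+1)(2K^sW+Z).
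\]
The noise is centered, so both sums have expectation $G$. Using $\rho^H<\eta/\rho$, $W\ge1$,
and Lemma~\ref{lem:opt}, we obtain $G/4\lesssim m\eta+K^sW\ln m\lesssim K^sm\eta$.
\end{proof}

\subsection{Third step}

Suppose that $m$ sweeps are complete after $n$ evaluations, and that the last one involved
$N$ instances. Both numbers are deterministic, and each instance had played $m$ rounds at
the end of that sweep. The first two sweeps involve a single instance, so $m\ge2$. Put
$\Lambda\eqdef(\nu_{\max}/\nu_\star)^{D_{\max}}\ge1$.

In this step, assume $m\ge3$. The doubling test failed just before sweep $m$, at a count
$n'\ge m-1\ge\sqrt m$. Since $n'/\ln n'\ge\sqrt{n'}$, this gives $N\ge\frac18D_{\max}\ln m$.

Define $D$ and $D_j$ by $\rho^D=\rho_j^{D_j}=1/K$. Then $0<D\le D_{\max}$ and
$D_j=jD_{\max}/N$. We can therefore fix $j$ with
\begin{equation}\label{eq:grid}
D\le D_j\le D_{\max}\qquad\text{and}\qquad D_j-D\le\frac{8}{\ln m}.
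\end{equation}
The bonus $b_h=\nu_{\max}\rho_j^h$ of instance $j$ is at least $\nu\rho^h$. Whenever
$\rho^{-h}\le m$, it also satisfies
\[
\left(\frac{b_{h+s}}{\nu\rho^h}\right)^{D_j}
=K^{-s}\left(\frac{\nu_{\max}}{\nu}\right)^{D_j}\rho^{-h(D_j-D)}
\le K^{-s}\left(\frac{\nu_{\max}}{\nu}\right)^{D_j}e^8.
\]
Take the least $s\ge0$ that makes the right-hand side at most one. Then
Lemma~\ref{lem:main} applies, and
$K^s\le Ke^8\Lambda(\nu_\star/\nu)^{D_j}\lesssim\Lambda$ because $D_j\le D+8$. Writing
$\widehat\mu_i$ for the average of the first $m$ rewards of instance $i$, we conclude that
\begin{equation}\label{eq:good}
\E[f^\star-\widehat\mu_j]\lesssim\Lambda\left(\frac{\ln m}{m}\right)^{1/(d+2)}.
\end{equation}

\subsection{Fourth step}

Let $\xi_i$ be the average noise in the first $m$ rounds of instance $i$. Martingale
differences are orthogonal, so $\E\xi_i^2\le1/m$. If \POO{} selects instance $\hat\imath$,
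the mean of $R_n$ over the final uniform draw is
\[
f^\star-\widehat\mu_{\hat\imath}+\xi_{\hat\imath}
\le f^\star-\widehat\mu_j+\Bigl(\sum_{i=1}^N\xi_i^2\Bigr)^{1/2}.
\]
For $m\ge3$, Jensen's inequality and \eqref{eq:good} give
\begin{equation}\label{eq:almost}
\E[R_n]\lesssim\Lambda\left(\frac{\ln m}{m}\right)^{1/(d+2)}+\sqrt{\frac Nm}.
\end{equation}
This also holds for $m=2$, since $R_n\le\nu$.

It remains to pass from $m$ to $n$. A doubling that starts at a count $n'\in[2,n]$ results
in at most $D_{\max}\ln(n'/\ln n')\le2D_{\max}\ln n$ instances. So the number of instances
never exceeds $M\eqdef\max(1,2D_{\max}\ln n)$, and $M\lesssim D_{\max}\ln n$ because
$D_{\max}\ge D$. No instance has played more than $m+1\le2m$ rounds, so $1/m\le2M/n$. With
$N\le M$ and $m\le n$, inequality \eqref{eq:almost} becomes
\[
\E[R_n]\lesssim\Lambda\left(\frac{D_{\max}\ln^2n}{n}\right)^{1/(d+2)}
+D_{\max}\left(\frac{\ln^2n}{n}\right)^{1/2}
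\lesssim D_{\max}\Lambda\left(\frac{\ln^2n}{n}\right)^{1/(d+2)}.
\]
The last inequality uses $D_{\max}\ge D$, $\Lambda\ge1$, and $\ln^2n\le n$. This proves
Theorem~\ref{thm}.\qed

\section{Grid indexing and shared samples}\label{app:var}

We used the grid given in the text and the analysis of \cite{grill}. The pseudocode there
is shifted by one index: a doubling adds the values $\rho_{\max}^{2N/(2i+1)}$ for
$i=1,\dots,N$. The resulting set still contains every $\rho_{\max}^{N/j}$ with $j\le N$,
except when $j$ is a power of two smaller than $N$. The gaps in the grid are then at most
three times as large, and the proof holds with $24$ in place of $8$ from \eqref{eq:grid} on.

\citet[Appendix~D]{grill} also let an instance reuse a sample that another instance drew at
the requested point. Our proof uses no independence between instances. It therefore
applies, with $n$ counting requests, whenever the noise seen by each instance satisfies
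the condition of Section~\ref{sec:intro} given that instance's own past.

\section{Functions whose dimension is not attained}\label{app:inf}

This appendix is not used in the proof of Theorem~\ref{thm}. It shows that
\eqref{eq:dim} cannot be replaced by the bare equality $d=d(\nu,\rho)$.

\begin{proposition}
Partition $\cX=\{0,1\}^{\mathbb{N}}$ by prefixes. For every algorithm, there is a function
$f$ with Bernoulli rewards that satisfies Assumption~\ref{ass} with $(\nu,\rho)=(1,1/4)$,
has $d(\nu,\rho)=0$, and gives $\limsup_n\sqrt n\,\E[R_n]/\ln n=\infty$.
\end{proposition}

\begin{proof}
Let block $k\ge1$ consist of the coordinates $(k-1)^2+1,\dots,k^2$, and let
$\delta_k\eqdef4^{-k^2}$. For $\omega\in\cX$, set $f_\omega(\omega)=\frac12$, and
$f_\omega(x)=\frac12-\delta_k$ if $x$ first differs from $\omega$ in block $k$. If such an
$x$ agrees with $\omega$ on the first $h$ coordinates, then $k^2>h$, which gives
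Assumption~\ref{ass}. If $\delta_k\le2\cdot4^{-h}$, then $k^2\ge h$, so $x$ agrees with
$\omega$ on the first $(k-1)^2\ge h-2\sqrt h$ coordinates. Hence
$\mathcal{N}_h\le4^{\sqrt h}$ and $d(\nu,\rho)=0$.

For the lower bound we use the averaging argument of \citet{auer}. Fix $k\ge2$ and all
blocks of $\omega$ except block $k$, which has $Q=2^{2k-1}$ possible values $a$. Let $A_a$
be the corresponding cell of depth $k^2$ containing $\omega$. These cells are disjoint. The
function $g=\min(f_\omega,\frac12-\delta_k)$ does not depend on $a$. It differs from
$f_\omega$ only on $A_a$, and by at most $\delta_k$.

Run the algorithm for $n_k\eqdef Q/(32\delta_k^2)$ evaluations, and let $T_a$ count those in
$A_a$. Bernoulli laws with means $p,q\in[\frac14,\frac12]$ have Kullback--Leibler
divergence at most $(p-q)^2/(q(1-q))\le6(p-q)^2$. The chain rule and Pinsker's inequality
give
\[
\PP_\omega\bigl(x(n_k)\in A_a\bigr)
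\le\PP_g\bigl(x(n_k)\in A_a\bigr)+\sqrt{3\delta_k^2\,\E_gT_a}.
\]
By Jensen's inequality, the average of the right-hand side over $a$ is at most
$1/Q+\sqrt{3/32}<\frac12$. Every point outside $A_a$ has regret at least $\delta_k$. So
$p_k(\omega)\eqdef\PP_\omega(R_{n_k}\ge\delta_k)$ has mean at least $\frac12$ when $\omega$
is uniform. By Fatou's lemma applied to $1-p_k$, some $\omega$ has
$\limsup_kp_k(\omega)\ge\frac12$. For this $\omega$ and infinitely many $k$,
\[
\sqrt{n_k}\,\E[R_{n_k}]\ge\tfrac13\delta_k\sqrt{n_k}=\tfrac13\,2^{k-3},
\]
whereas $\ln n_k=\mathcal{O}(k^2)$.
\end{proof}

\end{document}
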